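# Adding Up the Effects of Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persuasion rates are estimated one message at a time, but people receive many messages. We ask what separate studies of many messages reveal about the persuasion rate of all of them together, allowing any monotone interaction. For one message, Jun and Lee (2023) show that exposure data never improve the sharp lower bound and that the measure of DellaVigna and Kaplan (2007) is not a persuasion rate. With many messages, exposure rates can raise the sharp lower bound from nearly zero to nearly one, and so can linking exposure to outcomes. We give closed-form bounds for any number of messages. For weak messages with small audiences, we find the limit of the sharp lower bound in three data scenarios. When outcomes and exposure are observed separately, this limit is governed by a weighted sum of DellaVigna–Kaplan measures.

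## 1. Introduction

By election day, a voter may have been visited, phoned, mailed and shown hundreds of advertisements. Each effort can be evaluated by its own experiment, and the measured effect is usually small. Small effects could mean that almost nobody is persuadable. They could also mean that many people are persuadable but no single message is often decisive.

The usual summary of one such study is the measure of DellaVigna and Kaplan (2007, DK hereafter). Jun and Lee (2023, JL hereafter) define the persuasion rate through potential outcomes and show that DK's measure generally does not estimate it. They derive sharp bounds when exposure is observed jointly with the outcome, observed separately, or not observed. Their lower bound is the same in all three scenarios. Later work studies persuasion types (Yu, 2024), covariates (Ji, Lei and Spector, 2023) and other designs (Jun and Lee, 2024, 2025), again for one message.

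We consider $K$ messages that reach one population through independent instruments and are evaluated in $K$ separate studies. The parameter is the persuasion rate of all the messages together. The single-message theory bounds it by the largest of the $K$ individual lower bounds, which can be too small by a factor of order $K$.

There are three main findings. First, effects accumulate even when interactions are unrestricted. For similar messages, the persuadable share is bounded below by a multiple of $\sqrt K$ without exposure data, and by a multiple of $K$ with them (Theorems 2 and 3). Second, the invariance found by JL fails: each step from one data scenario to the next can move the sharp lower bound across almost the whole unit interval (Theorem 5). Third, when each message is weak and has a small audience, the sharp lower bounds have explicit limits (Theorem 4). With separately observed exposure, the limit is governed by the sum of DK's measures, each weighted by the covariance between its instrument and the outcome.

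The closest work on combining studies concerns the causal marginal problem. Gresele et al. (2022) and Sani, Mastakouri and Janzing (2023) use a trial of one treatment to restrict counterfactuals for another, without noncompliance. Blackwell (2017) allows noncompliance with several treatments but observes them jointly. The fact that many independent causes cannot all have large effects appears in Al-Najjar and Smorodinsky (2000) and in the piranha theorems of Tosh et al. (2021). The feasible effects of independent binary inputs form the Chow polytope (Gopalan, Nisan and Roughgarden, 2015), and Gaussian approximations to such effects are standard (O'Donnell, 2014, Chapter 5). Our results without exposure data adapt these ideas. The problem with exposure data, where each message can affect only its own compliers and the overlap of the complier groups is unknown, is to our knowledge new.

Section 2 defines the parameter. Section 3 gives results for any $K$, and Section 4 treats weak messages. Sections 5 and 6 contain discussion and examples, and Section 7 concludes. Proofs are in the Appendix.

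## 2. Background

Let $Y(t)\in\{0,1\}$ be a person's action under the exposure profile $t\in\{0,1\}^K$. Message $k$ has a binary instrument $Z_k$ and potential exposures $T_k(0),T_k(1)$. The realized variables are $T_k=T_k(Z_k)$ and $Y=Y(T_1,\dots,T_K)$. Write
$$\mu=\mathbb P(Y=1),\qquad \alpha_k=\mathbb P(Z_k=1),\qquad \sigma_k^2=\alpha_k(1-\alpha_k),\qquad e_k(z)=\mathbb P(T_k=1\mid Z_k=z).$$
The intent-to-treat effect, complier share and Wald ratio of study $k$ are
$$\Delta_k=\mathbb E(Y\mid Z_k=1)-\mathbb E(Y\mid Z_k=0),\qquad \kappa_k=e_k(1)-e_k(0),\qquad \Lambda_k=\Delta_k/\kappa_k .$$
JL's lower bound, DK's feasible measure and JL's local persuasion rate are, respectively,
$$\theta_{L,k}=\frac{\Delta_k}{\mathbb P(Y=0\mid Z_k=0)},\qquad \tilde\theta_k=\frac{\Lambda_k}{\mathbb P(Y=0\mid Z_k=0)},$$
$$\theta_k^*=\frac{\Delta_k}{\mathbb P(Y=0,T_k=0\mid Z_k=0)-\mathbb P(Y=0,T_k=0\mid Z_k=1)}.$$

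Our target is the *overall persuasion rate*
$$\theta=\mathbb P\{Y(\mathbf 1)=1\mid Y(\mathbf 0)=0\},$$
where $\mathbf 1$ and $\mathbf 0$ denote exposure to every message and to none. Adding the individual effects does not give a lower bound. A person who acts when exposed to a majority of the messages contributes to every study, and her effects sum to a quantity of order $\sqrt K$.

## 3. Identification of the Overall Persuasion Rate

### 3.1 The Key Assumptions

A person's *type* $\omega$ consists of $Y(\cdot)$ and all her potential exposures. A *population* is a distribution of types. We maintain two assumptions throughout.

**Assumption A (Monotone Response).** $Y(t)$ is nondecreasing in every coordinate of $t$.

**Assumption B (No Defiers and Independent Instruments).** The variables $\omega,Z_1,\dots,Z_K$ are mutually independent. For every $k$, $T_k(0)\le T_k(1)$, $0<\alpha_k<1$ and $\Delta_k>0$.

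Each study then satisfies JL's assumptions, with the other messages absorbed into its potential outcomes. For message $k$, a person is a complier, an always-taker or a never-taker according as $(T_k(0),T_k(1))$ is $(0,1)$, $(1,1)$ or $(0,0)$. These statuses may depend arbitrarily on one another and on $Y(\cdot)$.

We apply JL's data scenarios study by study. For each $k$, the researcher knows:

- **(F)** the full distribution of $(Y,T_k,Z_k)$; or
- **(M)** the two marginal distributions of $(Y,Z_k)$ and $(T_k,Z_k)$; or
- **(N)** the distribution of $(Y,Z_k)$, with no exposure data.

The populations consistent with the data form a polytope, on which $\theta$ is continuous. Each identified set is therefore a closed interval. Denote the lower end points by $\underline\theta_N\le\underline\theta_M\le\underline\theta_F$.

Call a person *persuadable* if $Y(\mathbf 1)>Y(\mathbf 0)$. The shares of the population who are persuadable and currently act, and who are persuadable and do not, are
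$$u=\mu-\mathbb P\{Y(\mathbf 0)=1\},\qquad v=\mathbb P\{Y(\mathbf 1)=1\}-\mu .$$
For any pair $(u,v)$ we write $p=u+v$ and $h=u/p$.

**Lemma 1.** *The pair $(u,v)$ lies in $\mathcal B=[0,\mu]\times[0,1-\mu]$, and*
$$\theta=\vartheta(u,v):=\frac{u+v}{1-\mu+u},\qquad\text{equivalently}\qquad \frac1\theta=\frac{1-\mu}{p}+h. \tag{1}$$
*On $\mathcal B$, both partial derivatives of $\vartheta$ lie in $[0,1/(1-\mu)]$. The sharp upper bound on $\theta$ is $1$ under (N), and at least $1-\min_ke_k(1)/(1-\mu)$ under (M) and (F).*

One message with a small audience thus makes the upper bound nearly trivial. We concentrate on the lower bound, which depends on how small $u$ and $v$ can be.

### 3.2 Identification without Exposure Data

A *score* is a variable $L=w_0+\sum_kw_kZ_k$ with $w_0\in\mathbb R$ and $w_1,\dots,w_K\ge0$. Let $L^+$ and $L^-$ be its positive and negative parts, and put
$$\gamma_k=\operatorname{Cov}(Y,Z_k)=\sigma_k^2\Delta_k .$$

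**Theorem 1.** *The bound $\underline\theta_N$ is the minimum of $\vartheta(u,v)$ over the pairs in $\mathcal B$ that satisfy*
$$\sum_kw_k\gamma_k\le u\,\mathbb EL^-+v\,\mathbb EL^+\quad\text{for every score }L. \tag{2}$$
*If a minimizer has $u+v\le\min_k\kappa_k$, then $\underline\theta_M=\underline\theta_N$.*

For $K=1$ the minimizer is $(\alpha_1\Delta_1,(1-\alpha_1)\Delta_1)$, which gives $\theta_{L,1}$. The condition in the last sentence then reads $\Delta_1\le\kappa_1$ and always holds. Exposure rates are uninformative in JL because all the persuadable people fit into the complier group. With many messages they need not fit.

### 3.3 Bounds with Exposure Data

Let $\mu_k\in(0,1)$ be the mean of $Y$ among the compliers for message $k$. It is identified under (F), because the denominator of $\theta_k^*$ equals $\kappa_k(1-\mu_k)+\alpha_k\Delta_k$. Define
$$R=\sum_k\gamma_k\Delta_k,\qquad Q=\sum_k\gamma_k\Lambda_k,\qquad U=\sum_k\frac{\gamma_k\Lambda_k}{1-\mu_k},\qquad V=\sum_k\frac{\gamma_k\Lambda_k}{\mu_k},$$
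$$Q(p)=\sum_k\frac{\gamma_k\Delta_k}{\min(\kappa_k,p)},\qquad r=\frac{\sqrt R}{1-\mu},\qquad q=\frac Q{1-\mu}.$$
Note that $Q(p)\ge\max(Q,R/p)$. In terms of the estimands of Section 2,
$$q=\sum_k\frac{\gamma_k\,\tilde\theta_k}{1-\alpha_k\theta_{L,k}},\qquad U=\sum_k\frac{\gamma_k\,\theta_k^*}{1-\alpha_k\theta_k^*}. \tag{3}$$

**Theorem 2.** *Every population satisfies $uv\ge R$, $uv/p\ge Q(p)$, $u\ge U$ and $v\ge V$. Consequently,*
$$\underline\theta_N\ge\frac{2r}{r+\sqrt{1+r^2}},\qquad \underline\theta_M\ge\frac{4q}{(1+q)^2},\qquad \underline\theta_F\ge\frac{U+V}{1-\mu+U}.$$

The variance of a person's action limits a weighted sum of the squares of her responses to the instruments. If message $k$ reaches only a share $\kappa_k$, its effect is concentrated on few people and uses at least $\sigma_k^2\Delta_k^2/\kappa_k$ of that variance. Only persuadable people have any variance to use.

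Since $(u,v)\in\mathcal B$, the first inequality implies the piranha inequality $R\le\mu(1-\mu)$ (Tosh et al., 2021, Lemma 4). The second gives the stronger testable restriction $Q\le\mu(1-\mu)$. In particular $q\le1$, so the bound on $\underline\theta_M$ remains valid with the smaller number $\sum_k\gamma_k\tilde\theta_k$ in place of $q$.

For balanced experiments, the function $Q(\cdot)$ determines the sharp bound up to a constant factor, whatever the number of messages.

**Theorem 3.** *Suppose that $\alpha_k=1/2$ for all $k$. Let $p_0$ be the unique positive solution of $p=4Q(p)$, and suppose that $5p_0/2\le\min(\mu,1-\mu)$. Then*
$$\frac{p_0}{1-\mu+p_0}\le\underline\theta_M\le\frac{5p_0}{1-\mu+p_0}.$$
*The same holds for $\underline\theta_N$ if every $\kappa_k$ is replaced by $1$.*

For $K$ identical studies, $p_0=\kappa\sqrt K\Lambda$ under (N), whereas $p_0=\kappa\max(\sqrt K\Lambda,\,K\Lambda^2)$ under (M). Exposure data therefore change the order of the bound once $K$ exceeds about $1/\Lambda^2$.

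## 4. Sharp Bounds with Many Weak Messages

Gopalan, Nisan and Roughgarden (2015) show that membership in the Chow polytope is #P-hard, so a simple exact formula for all $K$ should not be expected. Formulas do emerge when each message is weak.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $I(h)=\phi(\Phi^{-1}(h))$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$. At $h=\Phi(z)$, the first two derivatives of $I^2$ are $-2z\phi(z)$ and $2(z^2-1)$. Hence the least concave majorant $J$ of $I^2$ equals $I^2$ on $[h_0,1-h_0]$ and is linear on the two remaining intervals. Here $h_0$ maximizes $I(h)^2/h$, and $0.267<h_0<0.271$.

For $a\in[0,1]$, let $J_a$ be the least concave majorant on $[0,1]$ of
$$\psi_a(h)=\frac{I(h)^2}{ah+(1-a)(1-h)},\qquad \psi_a(0)=\psi_a(1)=0 .$$
Define three sets of nonzero pairs $(u,v)\in\mathbb R_+^2$:
$$\mathcal G_N=\{pI(h)\ge\sqrt R\},\qquad \mathcal G_M=\{pJ(h)\ge Q(p)\},$$
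$$\mathcal G_F=\Big\{au+(1-a)v\ge\sum_k\frac{\gamma_k\Lambda_k}{J_a(\mu_k)}\ \text{ for all }a\in[0,1]\Big\}.$$
They are convex, because $pI(u/p)$ and $pJ(u/p)$ are concave in $(u,v)$ and $Q(\cdot)$ is convex. For $j\in\{N,M,F\}$, let $\theta_j^G$ be the minimum of $\vartheta$ on $\mathcal G_j\cap\mathcal B$, or $1$ if this set is empty. Each is a two-variable problem that uses only the data of scenario $j$.

**Theorem 4.** *For all $c,\varepsilon>0$ there is $\delta>0$, depending only on $c$ and $\varepsilon$, with the following property. Suppose that the data come from a population with $\mathbb P\{Y(\mathbf 0)=1\}\ge c$ and $\mathbb P\{Y(\mathbf 1)=0\}\ge c$.*

*(i) If $\max_k\Delta_k\le\delta$, then $|\underline\theta_N-\theta_N^G|\le\varepsilon$.*

*(ii) If $\max_k\Lambda_k\le\delta$, then $\underline\theta_M\ge\theta_M^G-\varepsilon$. If, in addition, either $\max_k\kappa_k\le\delta$ or $\theta_M^G\le\min(0.78,3\mu)$, then $|\underline\theta_M-\theta_M^G|\le\varepsilon$.*

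*(iii) If $\Lambda_k\le\delta\min(\mu_k,1-\mu_k)$ for all $k$, then $\underline\theta_F\ge\theta_F^G-\varepsilon$. If, in addition, $\max_ke_k(1)\le\delta$, then $|\underline\theta_F-\theta_F^G|\le\varepsilon$.*

The approximation is uniform in $K$ and in the assignment probabilities, and the studies may differ from one another. The condition involving $c$ says that some people on each side cannot be moved. It keeps the data away from the boundary of the model and is not imposed on the identified set.

Sharpness is proved by constructing a population that reproduces every study exactly. Each persuadable person in it responds to a subset of the messages through a noisy weighted vote. The subsets are chosen to respect the complier shares while using almost all of each person's capacity to respond.

**Corollary 1.** *(i) If the number $r/\{\phi(r)+r\Phi(r)\}$ is at most $\mu$, then it equals $\theta_N^G$.*

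*(ii) Suppose that $\max_k\kappa_k\le2\pi Q$ and that $z\in(0,\Phi^{-1}(1-h_0)]$ solves $2z\phi(z)=q$. Then*
$$\theta_M^G=\frac{2z}{\phi(z)+2z\Phi(z)}, \tag{4}$$
*provided that this number is at most $\mu$.*

For small $r$ and $q$, the two expressions are approximately $\sqrt{2\pi}\,r$ and $2\pi q$.

## 5. Discussion

The denominators $1-\alpha_k\theta_{L,k}$ in (3) are close to one for weak messages. Formula (4) is therefore essentially a function of $\sum_k\gamma_k\tilde\theta_k$, and for small values it reads
$$\theta_M^G\approx2\pi\sum_k\operatorname{Cov}(Y,Z_k)\,\tilde\theta_k .$$
JL object that $\tilde\theta_k$ divides an effect for compliers by a probability for the whole population. The objection stands, and no single $\tilde\theta_k$ is a persuasion rate. In the sum, however, this combination is the right one. The complier share measures how concentrated the effect is, while the target refers to everyone.

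The local persuasion rate has a corresponding role under (F). Since $J_{1/2}=2J$, every pair in $\mathcal G_F$ has $p\ge\sum_k\gamma_k\Lambda_k/J(\mu_k)$. If every complier group mostly acts already, in the sense that $\mu_k\ge1-h_0$, the right side is about $2.47\,U$. By (3), this is a weighted sum of local persuasion rates. Linked data are thus valuable under selective exposure.

The results require instruments that are independent and in force at the same time in the same population, as with concurrent experiments on one voter file or advertising platform. They do not justify combining studies of different elections. The studies need not share individual records. If the distribution of $(Y,Z_1,\dots,Z_K)$ were known, one could instead apply JL's bound to the cells $Z=\mathbf 1$ and $Z=\mathbf 0$. In balanced designs, however, each of these cells has probability $2^{-K}$.

For estimation, squaring many noisy effects produces an upward bias. It can be avoided by using
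$$Q\ge\sum_k\big(2w_k\gamma_k-w_k^2\sigma_k^2\kappa_k\big),$$
which holds for all $w$, with equality at $w_k=\Lambda_k$. If $w$ is chosen on an independent sample and the $\alpha_k$ are known, the right side is linear in the intent-to-treat and first-stage effects.

## 6. Examples

### 6.1 The Value of Exposure Data

Fix $\alpha\in(1/2,1)$ and put $\theta_0=(2\alpha-1)/\alpha^2$, which increases from $0$ to $1$ with $\alpha$. Let $\alpha_k=\alpha$ for all $k$. Half of the population always acts, and a share $(1-\theta_0)/2$ never acts. The rest form $K$ equal groups, and group $k$ has $Y(t)=t_k$. The overall persuasion rate is $\theta_0$.

In Design I, the compliers for message $k$ are group $k$. In Design II, they also include everyone who always acts. All other people are never-takers for message $k$.

**Theorem 5.** *In Design I, $\underline\theta_M=\theta_0$ for every $K$, while $\underline\theta_N\to0$ as $K\to\infty$. In Design II, $\underline\theta_F\ge\alpha\theta_0$ for every $K$, while $\underline\theta_M\to0$.*

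Both gaps approach one as $\alpha\to1$. In both designs, $\max_k\theta_{L,k}$ is of order $1/K$. Design I attains $4q/(1+q)^2$ at any given $q\in(0,1)$, so no larger function of $q$ alone is a valid bound.

### 6.2 A Numerical Illustration

Consider $500$ hypothetical balanced experiments with $\mu=0.5$, $e_k(0)=0$, $\kappa_k=0.02$, $\Lambda_k=0.1$ and $\mu_k=0.8$. Such data arise, for instance, if a share $8/15$ of the population follows the majority of five messages each. Every study reports an intent-to-treat effect of $0.2$ percentage points.

| Information used | Valid lower bound on $\theta$ |
|---|---|
| Any one study, in any scenario (JL) | 0.4% |
| All studies, scenario (N) | 8.6% |
| All studies, scenario (M) | 18.1% |
| All studies, scenario (F) | 25.0% |

The last three rows come from Theorem 2 and use no asymptotics. A group of mass $0.0561$ following the majority of all $500$ messages is enough to reproduce the data under (N), so $\underline\theta_N\le10.7\%$. The improvement in the third row is therefore due to the exposure data. The weak-message approximations of Corollary 1 are $10.6\%$ under (N) and $27.1\%$ under (M).

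## 7. Conclusions

Separate studies with small effects can jointly imply a large persuasion rate, and how large depends on what is known about exposure. We have characterized the sharp lower bound exactly without exposure data, within a constant factor for balanced designs with exposure rates, and asymptotically in all three scenarios.

Theorem 4 leaves two cases open. When some audiences are large, we show that $\theta_F^G$ is asymptotically valid but not that it is sharp. The same is true of $\theta_M^G$ when it exceeds $\min(0.78,3\mu)$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Assumption A gives $Y(\mathbf 0)\le Y\le Y(\mathbf 1)$, which yields $(u,v)\in\mathcal B$ and (1). The partial derivatives are $(1-\mu-v)/(1-\mu+u)^2$ and $1/(1-\mu+u)$.

Reset $Y(\mathbf 1)$ to $1$ for every never-taker for message $k$. This preserves Assumption A and all the data. Afterwards,
$$1-\theta=\frac{\mathbb P\{Y(\mathbf 1)=0\}}{\mathbb P\{Y(\mathbf 0)=0\}}\le\frac{e_k(1)}{1-\mu}.$$
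Under (N), everyone with $Y(\mathbf 1)=0$ can first be made a never-taker, which gives $\theta=1$. ∎

### A.2 Individual Responses

A *rule* is a nondecreasing function $g:\{0,1\}^K\to[0,1]$. Its *mean* is $\mathbb Eg(Z)$, and its *effects* are $D_kg=\mathbb E(g\mid Z_k=1)-\mathbb E(g\mid Z_k=0)$. A rule *on* $C$ depends only on the coordinates in $C$. Let $\mathcal D(C,h)$ be the set of vectors $(D_kg)_{k\in C}$ generated by rules on $C$ with mean $h$. It is compact and convex.

**Lemma A1.** *(i) If $0\le\ell\le\ell'$ and $\ell'\in\mathcal D(C,h)$, then $\ell\in\mathcal D(C,h)$.*

*(ii) A vector $\ell\ge0$ lies in $\mathcal D(C,h)$ if and only if*
$$\sum_{k\in C}w_k\sigma_k^2\ell_k\le h\,\mathbb EL^-+(1-h)\,\mathbb EL^+$$
*for every score $L$ that depends only on the coordinates in $C$.*

*Proof.* (i) Mix $g$ with its expectation over coordinate $k$. This shrinks $D_kg$ by any desired factor and preserves the mean and the other effects.

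(ii) If $\ell$ is generated by $g$, the left side equals $\mathbb E\{(g-h)L\}$, which is at most the right side. Equality holds if $g=1$ on $\{L>0\}$ and $g=0$ on $\{L<0\}$. For any nonnegative slopes, there is such a rule with mean $h$: choose $w_0$ and a constant value of $g$ on $\{L=0\}$ suitably.

If $\ell\notin\mathcal D(C,h)$, then by (i) $\ell$ lies outside the closed convex set $\mathcal D(C,h)-\mathbb R_+^C$. It is therefore strictly separated from $\mathcal D(C,h)$ by a nonnegative vector $(w_k\sigma_k^2)_{k\in C}$. The score that gives equality for these slopes violates the condition. ∎

We use the mean central limit theorem of Goldstein (2010) in the following form. Let $X$ be a sum of independent centered variables $X_k$, with variance $s^2>0$. Then $X$ can be coupled with $G\sim N(0,s^2)$ so that $\mathbb E|X-G|\le s^{-2}\sum_k\mathbb E|X_k|^3$. For $X=\sum_{k\in C}w_k(Z_k-\alpha_k)$ with $w\ge0$, this gives
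$$s^2=\sum_{k\in C}\sigma_k^2w_k^2,\qquad \mathbb E|X-G|\le\max_kw_k. \tag{A1}$$
The case $s=0$ is trivial.

Let $S=Y(\mathbf 1)-Y(\mathbf 0)$ and $H=\mathbb E(Y\mid\omega)$, and let $C_k$ indicate compliers for message $k$. Then
$$\mathbb ES=p,\qquad \mathbb E(SH)=u,\qquad \mathbb E(C_kH)=\kappa_k\mu_k .$$

**Lemma A2.** *Let $\beta:[0,1]\to[0,\infty)$ be positive on $(0,1)$, and let $M_k\ge\mathbb E\{SC_k\beta(H)\}$ be positive numbers. Reading the ratios inside the expectations as zero when $H\in\{0,1\}$,*
$$\sum_k\frac{\gamma_k\Delta_k}{M_k}\le\mathbb E\,\frac{SH(1-H)}{\beta(H)}, \tag{A2}$$
$$\sum_k\frac{\gamma_k\Delta_k}{M_k}\le\mathbb E\,\frac{SI(H)^2}{\beta(H)}+p\max_k\frac{\Delta_k}{M_k}. \tag{A3}$$

*Proof.* Put $w_k=\Delta_k/M_k$. Given $\omega$, the outcome is $g(Z)$ for a rule $g$ on $C=\{k:C_k=1\}$ with mean $H$. The population average of $D_kg$ is $\Delta_k$. If $H\in\{0,1\}$, all effects vanish.

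Otherwise $S=1$. With $X$ as in (A1) and $\omega$ fixed, $\sum_kw_k\sigma_k^2D_kg=\mathbb E(gX)$. By the Cauchy–Schwarz inequality, this is at most $s\sqrt{H(1-H)}$. Also,
$$\mathbb E(gX)=\mathbb E(gG)+\mathbb E\{(g-\tfrac12)(X-G)\}\le sI(H)+\tfrac12\max_kw_k,$$
because an upper-tail indicator maximizes $\mathbb E(gG)$ among $[0,1]$-valued variables with mean $H$.

Now apply $2sA\le\beta(H)s^2+A^2/\beta(H)$ with $A=I(H)$, and average over types:
$$2\sum_kw_k\gamma_k\le\sum_k\sigma_k^2w_k^2M_k+\mathbb E\,\frac{SI(H)^2}{\beta(H)}+p\max_kw_k .$$
Both $\sum_kw_k\gamma_k$ and $\sum_k\sigma_k^2w_k^2M_k$ equal $\sum_k\gamma_k\Delta_k/M_k$, which proves (A3). Taking $A=\sqrt{H(1-H)}$ proves (A2). ∎

### A.3 Constructing Populations

A *blueprint* is a finite list of cells, each with a mass, a set $C$ and a rule on $C$, such that the mass-weighted sum of $D_kg$ is $\Delta_k$ for every $k$. Its pair $(u,v)$ consists of the mass-weighted sums of $\mathbb Eg$ and $1-\mathbb Eg$. Let $(u_k,v_k)$ be the same sums over the cells with $k\in C$.

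**Lemma A3.** *Suppose that a blueprint has $(u,v)\in\mathcal B$.*

*(i) Then $\underline\theta_N\le\vartheta(u,v)$.*

*(ii) If $u_k+v_k\le\kappa_k$ for all $k$, then $\underline\theta_M\le\vartheta(u,v)$.*

*(iii) If $u_k\le\kappa_k\mu_k$, $v_k\le\kappa_k(1-\mu_k)$ and $e_k(1)\le\min(\mu-u,1-\mu-v)$ for all $k$, then $\underline\theta_F\le\vartheta(u,v)$.*

*Proof.* Make the members of a cell compliers for all $k\in C$, and give them $Y(t)=1\{\xi<g(t)\}$ with $\xi$ uniform on $(0,1)$. Add a mass $\mu-u$ with $Y(\cdot)\equiv1$ and a mass $1-\mu-v$ with $Y(\cdot)\equiv0$. This population reproduces $\mu$ and every $\Delta_k$. Its own pair is at most $(u,v)$ in each coordinate, so (i) follows from Lemma 1.

The compliance statuses not yet assigned do not affect $Y$, and they can be chosen separately for each $k$. Under the condition in (ii), they can be chosen to match $e_k(0)$ and $e_k(1)$.

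For (iii), the law of $(Y,T_k,Z_k)$ is determined by $\alpha_k$, $\Delta_k$ and the joint law of $Y$ and the status for message $k$. Indeed, $Z_k$ is independent of $Y$ among always-takers and among never-takers, while
$$\mathbb P(Y=1,C_k=1\mid Z_k=z)=\kappa_k\mu_k+(z-\alpha_k)\Delta_k .$$
The complier and always-taker probabilities that remain to be filled are nonnegative and sum to at most $e_k(1)$. Fill them with the added people, and make all unassigned people never-takers. The never-taker probabilities then match by subtraction. ∎

The next lemma is systematic sampling (Madow, 1949) applied in sorted order, as in the rounding argument of Shmoys and Tardos (1993).

**Lemma A4.** *Given $\rho_k\in[0,1]$ and $b_k\ge0$, there is a random set $C$ with $\mathbb P(k\in C)=\rho_k$ such that, surely,*
$$\sum_{k\in C}b_k\le\sum_k\rho_kb_k+\max_kb_k .$$

*Proof.* Order the indices so that $b_1\ge b_2\ge\cdots$. Starting at $0$, lay out consecutive half-open intervals of lengths $\rho_k$. Let $b(x)=b_k$ on interval $k$ and $b(x)=0$ beyond the last interval. With $\xi$ uniform on $[0,1)$, let $C$ index the intervals that contain one of $\xi,\xi+1,\dots$. Interval $k$ contains at most one such point, and contains one with probability $\rho_k$. Since $b(\cdot)$ is nonincreasing, $\sum_{i\ge0}b(\xi+i)\le b_1+\int_0^\infty b(x)\,dx$. ∎

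**Lemma A5.** *For every $\eta>0$ there is $\delta_0(\eta)>0$ with the following property. Suppose that $p>0$, $0\le m_k\le p$, $0\le\ell_k\le\delta_0$ and*
$$\sum_k\sigma_k^2m_k\ell_k^2\le p\{I(h)^2-\eta\}.$$
*Then a mass $p$ can be divided into cells whose rules all have mean $h$, so that the cells with $k\in C$ have total mass $m_k$ and satisfy $D_kg=\ell_k$.*

*Proof.* Apply Lemma A4 with $\rho_k=m_k/p$ and $b_k=\sigma_k^2\ell_k^2$, and form one cell for each possible set $C$. If $\delta_0^2\le\eta/2$, each such set has
$$s^2:=\sum_{k\in C}\sigma_k^2\ell_k^2\le I(h)^2-\eta/2 .$$
It remains to show that $(\ell_k)_{k\in C}\in\mathcal D(C,h)$.

Put $\nu^2=I(h)^2-\eta/4$ and $\tau^2=\nu^2-s^2\ge\eta/4$. Take $X$ as in (A1) with $w=\ell$. Let $g=\Phi((X-t)/\tau)$, where $t$ is chosen to make the mean $h$. Since $\mathbb E\Phi((G-t)/\tau)=\Phi(-t/\nu)$, (A1) gives
$$|h-\Phi(-t/\nu)|\le\delta_0/\tau .$$

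Let $X^{k,x}$ be $X$ with $Z_k$ replaced by $x\in[0,1]$, so that $\mathbb E|X^{k,x}-G|\le2\delta_0$. The function $\tau^{-1}\phi((\cdot-t)/\tau)$ is $\tau^{-2}$-Lipschitz, and its expectation at $G$ is $\phi(t/\nu)/\nu$. Hence, for $k\in C$,
$$D_kg=\ell_k\int_0^1\mathbb E\Big[\frac1\tau\phi\Big(\frac{X^{k,x}-t}{\tau}\Big)\Big]dx\ \ge\ \ell_k\Big[\frac{I(\Phi(-t/\nu))}{\nu}-\frac{2\delta_0}{\tau^2}\Big].$$
The function $I$ is uniformly continuous, and $\nu\ge\tau\ge\sqrt\eta/2$. So, as $\delta_0\to0$, the last bracket approaches $I(h)/\nu$ at a rate that depends only on $\eta$. Moreover, $I(h)^2/\nu^2\ge1+\eta$ because $\nu^2\le1/4$. Thus $D_kg\ge\ell_k$ for small $\delta_0$, and Lemma A1(i) completes the proof. ∎

### A.4 Proofs of Theorems 1–3

**Proof of Theorem 1.** Apply Lemma A1(ii) to each persuadable type and average. The other types have no effects, so every population satisfies (2).

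Conversely, let $(u,v)\in\mathcal B$ satisfy (2). Then $p>0$, and $(\Delta_k/p)_k\in\mathcal D(\{1,\dots,K\},h)$ by Lemma A1(ii). This gives a blueprint with a single cell of mass $p$. Parts (i) and (ii) of Lemma A3 yield the two claims. ∎

**Proof of Theorem 2.** By Jensen's inequality, $\mathbb E\{SH(1-H)\}\le ph(1-h)=uv/p$. Taking $\beta=1$ and $M_k=\min(\kappa_k,p)$ in (A2) gives $uv/p\ge Q(p)\ge R/p$. Taking $\beta(H)=1-H$ and $M_k=\kappa_k(1-\mu_k)$ gives $u\ge U$. Taking $\beta(H)=H$ and $M_k=\kappa_k\mu_k$ gives $v\ge V$.

By (1),
$$\frac1\theta\le\frac{\sqrt{h(1-h)}}r+h\le\frac{1+\sqrt{1+r^{-2}}}2\qquad\text{and}\qquad \frac1\theta\le\frac{h(1-h)}q+h\le\frac{(1+q)^2}{4q}.$$
The third bound is $\vartheta(U,V)$, and it follows from the monotonicity in Lemma 1. ∎

**Proof of Theorem 3.** Theorem 2 gives $p\ge4Q(p)$. Since $p-4Q(p)$ is strictly increasing, $p\ge p_0$. The lower bound follows from (1) and $h\le1$.

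For the upper bound, put $m_k=\min(\kappa_k,p_0)$ and $\ell_k=\Delta_k/m_k$. Then $\sum_km_k\ell_k^2=p_0$. This identity and $\Delta_k\le\kappa_k$ imply $\ell_k\le1$.

Give each message with $\ell_k>1/2$ its own cell, of mass $m_k\le4m_k\ell_k^2$, with the rule $\frac12+\ell_k(z_k-\frac12)$. For the remaining messages, use a group of mass $p_1=p_0+4\sum_{\ell_k\le1/2}m_k\ell_k^2$. Divide it by Lemma A4, with $\rho_k=m_k/p_1$ and $b_k=\ell_k^2$. Every resulting set has $\sum_{k\in C}\ell_k^2\le1/2$.

Szarek's (1976) inequality states that $\mathbb E|\sum_kw_k\epsilon_k|\ge\|w\|_2/\sqrt2$ for independent symmetric signs $\epsilon_k$. Take $\epsilon_k=2Z_k-1$. For any score $L$ on $C$,
$$\tfrac14\sum_{k\in C}w_k\ell_k\le\tfrac14\mathbb E\Big|\sum_{k\in C}w_k\epsilon_k\Big|\le\tfrac12\mathbb E|L|,$$
where the second inequality uses symmetry. By Lemma A1(ii), $(\ell_k)_{k\in C}\in\mathcal D(C,1/2)$.

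We have obtained a blueprint with $u=v\le5p_0/2$ and $u_k+v_k=m_k\le\kappa_k$. Lemma A3 gives the upper bound. The argument for (N) is the same with $\kappa_k=1$. ∎

### A.5 Proof of Theorem 4

In scenario $j$, we assume throughout the first condition involving $\delta$ in the corresponding part of Theorem 4. Given $(u,v)$ and $\eta$, write $p'=p+2\eta$ and $h'=(u+\eta)/p'$.

Since $I(h)$ is the covariance of a standard normal variable with a tail indicator, $I(h)^2\le h(1-h)$. Also $\psi_a(1/2)=1/\pi$, and $J_a$ is concave and nonnegative. Therefore
$$\psi_a\le1,\qquad J_a(y)\ge\tfrac12\min(y,1-y). \tag{A4}$$

**Lemma A6.** *For every $\eta>0$, if $\delta$ is small enough in terms of $\eta$, then every population consistent with the data has $(u+\eta,v+\eta)\in\mathcal G_j$.*

*Proof.* The functions $pI(h)$ and $pJ(h)$ of $(u,v)$ are concave and homogeneous of degree one, and hence superadditive.

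*Scenario (N).* Put $M=p'I(h')\ge pI(h)+2\eta\phi(0)$. By Jensen's inequality, $\mathbb E\{SI(H)\}\le pI(h)$. So (A3), with $\beta=I$ and $M_k=M$, gives
$$R\le MpI(h)+\delta\le M^2-4\eta^2\phi(0)^2+\delta .$$
This is at most $M^2$ for small $\delta$.

*Scenario (M).* Take $\beta=1$ and $M_k=\min(\kappa_k,p)\ge\kappa_kp$. By (A3) and Jensen's inequality, $Q(p')\le Q(p)\le pJ(h)+\delta$. This is at most $p'J(h')$ if $\delta\le2\eta J(1/2)$.

*Scenario (F).* Take $\beta=\psi_a$. By Jensen's inequality among the compliers, we may take $M_k=\kappa_kJ_a(\mu_k)$. Then (A3) and (A4) give
$$\sum_k\frac{\gamma_k\Lambda_k}{J_a(\mu_k)}\le au+(1-a)v+2\delta$$
for all $a$. It suffices that $2\delta\le\eta$. ∎

**Lemma A7.** *For every $\eta>0$, the following holds if $\delta$ is small enough in terms of $\eta$. Let $(u,v)\in\mathcal G_j$ satisfy $u\le\mu-2\eta$ and $v\le1-\mu-2\eta$. Under (M), suppose that $h\in[h_0,1-h_0]$ or $\max_k\kappa_k\le\delta$. Under (F), suppose that $\max_ke_k(1)\le\delta$. Then $\underline\theta_j\le\vartheta(u+\eta,v+\eta)$.*

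*Proof for (N) and (M).* Under (N), replace every $\kappa_k$ by $1$. We first arrange that
$$pI(h)^2\ge Q(p'). \tag{A5}$$
This is immediate under (N), and under (M) when $h\in[h_0,1-h_0]$.

In the remaining case, reduce $v$ (if $h<h_0$) or $u$ (if $h>1-h_0$) until $h$ reaches this interval. This leaves $pJ(h)$ unchanged, because $J$ is linear outside the interval and vanishes at $0$ and $1$. The new pair thus has $pI(h)^2\ge Q$. If $\delta\le2\eta$, then $Q(p')=Q$ and (A5) holds. By Lemma 1, it suffices to prove the claim for the new pair.

Put $m_k=\min(\kappa_k,p')$ and $\ell_k=\Delta_k/m_k\le\delta/(2\eta)$. The number $h'$ lies between $h$ and $1/2$ and belongs to $[\eta,1-\eta]$, and $p'\le1$. Hence
$$\sum_k\sigma_k^2m_k\ell_k^2=Q(p')\le pI(h')^2\le p'\{I(h')^2-2\eta I(\eta)^2\}.$$
For small $\delta$, Lemma A5 gives a blueprint with pair $(u+\eta,v+\eta)$ and $u_k+v_k=m_k\le\kappa_k$. Lemma A3 now applies.

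*Proof for (F).* Messages with different $\mu_k$ may need to be assigned to people with different means, so we use several groups.

*Step 1: a grid.* Fix $\zeta\in(0,1/4]$, to be chosen in terms of $\eta$. Let $\psi_a^n$ be the linear interpolant of $\psi_a$ on the grid $y_i=i/n$, $0\le i\le n$, and let $J_a^n$ be its least concave majorant. The derivative $\psi_a'(y)$ is uniformly continuous on $(a,y)\in[\zeta,1-\zeta]\times[0,1]$. We can therefore fix $n\ge2$ so that, for all such $a$,
$$|\psi_a(y)-\psi_a^n(y)|\le\tfrac\zeta2\min(y,1-y).$$
Then $J_a^n(y)+\frac\zeta2\min(y,1-y)$ is a concave majorant of $\psi_a$. By (A4), $J_a^n\ge(1-\zeta)J_a$.

*Step 2: plans.* A *plan* is an array $(m_{ki},x_{ki})$, $1\le i\le n-1$, such that for every $k$,
$$0\le x_{ki}\le3\delta m_{ki},\qquad\sum_ix_{ki}=\Delta_k,\qquad\sum_im_{ki}y_i\le\kappa_k\mu_k,\qquad\sum_im_{ki}(1-y_i)\le\kappa_k(1-\mu_k).$$
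With $0/0=0$, define
$$P_i=\sum_k\frac{\sigma_k^2x_{ki}^2}{m_{ki}I(y_i)^2},\qquad W(a)=\sum_iP_i\{ay_i+(1-a)(1-y_i)\}.$$
The plans form a compact convex set. The cost $W(a)$ is continuous and convex in the plan, and affine in $a$.

Fix $a\in[0,1]$ and put $b=\zeta+(1-2\zeta)a$. For each $k$, there is a distribution on the grid with mean $\mu_k$ under which $\psi_b$ has expectation $J_b^n(\mu_k)$. Let $m_{ki}$ be $\kappa_k$ times its weight at $y_i$, and set
$$x_{ki}=m_{ki}\Lambda_k\psi_b(y_i)/J_b^n(\mu_k).$$
By (A4) and Step 1, this is a plan. Since $(u,v)\in\mathcal G_F$,
$$W(b)=\sum_k\frac{\gamma_k\Lambda_k}{J_b^n(\mu_k)}\le\frac{bu+(1-b)v}{1-\zeta}.$$
Now $b\ge(1-2\zeta)a$, $1-b\ge(1-2\zeta)(1-a)$ and $u+v\le1$. Hence, for $\zeta$ small in terms of $\eta$,
$$W(a)\le\frac{W(b)}{1-2\zeta}\le\frac{au+(1-a)v+\zeta}{(1-\zeta)(1-2\zeta)}\le au+(1-a)v+\frac\eta2 .$$
By the minimax theorem, a single plan satisfies $W(a)\le au+(1-a)v+\eta/2$ for all $a$. In particular, it has $W(1)\le u+\eta/2$ and $W(0)\le v+\eta/2$.

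*Step 3: a blueprint.* For each $i$, take a group with mean $y_i$ and mass $p_i=P_i+\eta/(2n)\le1$. Put $\ell_{ki}=x_{ki}/m_{ki}\le3\delta$. If $\delta\le\eta/(2n)$, then $m_{ki}\le\kappa_k\le p_i$. Moreover,
$$\sum_k\sigma_k^2m_{ki}\ell_{ki}^2=P_iI(y_i)^2\le p_i\Big\{I(y_i)^2-\frac{\eta I(1/n)^2}{2n}\Big\}.$$
For small $\delta$, Lemma A5 applies to every group. Together the groups form a blueprint whose pair is at most $(u+\eta,v+\eta)$. The constraints on a plan and $e_k(1)\le\delta\le\eta$ give the conditions of Lemma A3(iii). ∎

**Proof of Theorem 4.** Let $\eta\le c/40$, and take $\delta$ small enough for Lemmas A6 and A7. We have $\min(\mu,1-\mu)\ge c$, so the partial derivatives of $\vartheta$ on $\mathcal B$ are at most $1/c$. Below, the constants in $O(\eta)$ depend only on $c$. Applied to the population that generates the data, Lemma A6 gives a point $x^0\in\mathcal G_j$ with
$$x^0\le(\mu-c/2,\ 1-\mu-c/2).$$

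*Validity.* Let $(u,v)$ be the pair of a population that attains $\underline\theta_j$. By Lemma A6, $(u+\eta,v+\eta)\in\mathcal G_j$. Mixing this point with $x^0$, with weight $2\eta/c$ on $x^0$, gives a point of $\mathcal G_j\cap\mathcal B$. Thus $\theta_j^G\le\underline\theta_j+O(\eta)$.

*Sharpness.* Mix a minimizer for $\theta_j^G$ with $x^0$, with weight $4\eta/c$ on $x^0$. The result is a point $(u,v)\in\mathcal G_j$ with
$$u\le\mu-2\eta,\qquad v\le1-\mu-2\eta,\qquad \vartheta(u,v)\le\theta_j^G+O(\eta).$$
Lemma A7 gives $\underline\theta_j\le\theta_j^G+O(\eta)$ in every case but one.

The exception is scenario (M) with $\theta_M^G\le\min(0.78,3\mu)$ and $h\notin[h_0,1-h_0]$. For small $\eta$, we then have $\vartheta(u,v)\le\min(0.785,3.5\mu)$. It suffices to move $h$ into this interval while staying in $\mathcal G_M$, keeping the margins $2\eta$, and not raising $\vartheta$.

If $h<h_0$, raise $h$ to $h_0$ with $p$ fixed. Then $J(h)$ rises, while $v$ and $\vartheta$ fall. Since $p\le\vartheta(u,v)\le3.5\mu$, the new $u$ is $h_0p\le0.95\mu\le\mu-2\eta$.

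If $h>1-h_0$, put $x=\sqrt{(1-h)/h_0}<1$, and replace $(p,h)$ by $(xp,1-h_0)$. Here $x>0$ because $J(h)>0$ on $\mathcal G_M$. The quantity $p^2J(h)$ is unchanged and $pQ(p)$ does not rise, so the new point is in $\mathcal G_M$.

Put $A=(1-\mu)/(xp)$. By (1), the old value of $1/\vartheta$ is $Ax+1-h_0x^2$, and the new value is $A+1-h_0$. If $A<2h_0$, the old value would be below $1+h_0<1/0.785$, a contradiction. So $A\ge2h_0$, and $1/\vartheta$ changes by
$$(1-x)\{A-h_0(1+x)\}\ge0 .$$
The new $u$ is smaller than the old one. The identity
$$(1-\vartheta)u+v=\vartheta(1-\mu) \tag{A6}$$
shows that the new $v$ is at most $0.785(1-\mu)\le1-\mu-2\eta$.

Choosing $\eta$ small in terms of $c$ and $\varepsilon$ completes the proof. ∎

### A.6 Proofs of Corollary 1 and Theorem 5

**Proof of Corollary 1.** By (A6), any nonnegative pair with $\vartheta\le\mu$ lies in $\mathcal B$. It therefore suffices to minimize $\vartheta$ over $\mathcal G_j$.

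By (1), the maximum of $1/\vartheta$ on $\mathcal G_N$ is $\max_h\{I(h)/r+h\}$. Since $I'(\Phi(z))=-z$, it is attained at $h=\Phi(r)$, which gives (i).

For (ii), $pJ(h)\ge Q$ implies $p\ge2\pi Q\ge\max_k\kappa_k$. Hence $\mathcal G_M=\{pJ(h)\ge Q\}$, and the maximum of $1/\vartheta$ is $\max_h\{J(h)/q+h\}$. This concave function is stationary at $h=\Phi(z)$, where it equals $\phi(z)/(2z)+\Phi(z)$. ∎

**Proof of Theorem 5.** In both designs, $\Delta_k=\theta_0/(2K)$ and $1-\mu=(1-\alpha\theta_0)/2=(1-\alpha)/(2\alpha)$.

In Design I, $\Lambda_k=1$, so $Q=\alpha(1-\alpha)\theta_0/2$ and $q=2\alpha-1$. Theorem 2 gives $\underline\theta_M\ge4q/(1+q)^2=\theta_0$, and the population itself attains this value.

In Design II, $\kappa_k(1-\mu_k)=(1-\alpha)\Delta_k$, so $U=\alpha\theta_0/2$. Theorem 2 gives $\underline\theta_F\ge U/(1-\mu+U)=\alpha\theta_0$.

Finally, $R\to0$ in both designs. In Design II, $\Lambda_k\le1/K$ and $Q(p)=R/p$ for $p\le1/2$. For each small $\eta>0$, the point $(\eta,\eta)$ therefore lies eventually in $\mathcal G_N$ in Design I and in $\mathcal G_M$ in Design II. So $\theta_N^G\to0$ and $\theta_M^G\to0$, respectively. Parts (i) and (ii) of Theorem 4, with $c=(1-\theta_0)/2$, give the two limits. ∎
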